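# Optimal Sublinear Time Approximation of Ulam Distance for Every Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to estimate the edit distance $R$ between two non-repetitive strings of length at most $d$ (Ulam distance) within a factor $1\pm\epsilon$, with probability $2/3$, in expected time
$$2^{O(\log^3(1/\epsilon))}\cdot\big(d/(R+1)+\sqrt d\,\big).$$
The result holds both with and without substitutions. For every fixed $\epsilon$, it matches the lower bound of [Andoni-Nguyen, SODA'10] up to a constant factor. The previous algorithms, of [Andoni-Nguyen, SODA'10] and [Naumovitz-Saks-Seshadhri, SODA'17], lose polylogarithmic factors in the running time. With substitutions allowed, their approximation factors are a large constant and $2+\epsilon$, respectively.

## 1 Introduction

For strings $A$ and $B$, let $\mathrm{ed}(A,B)$ be the least number of insertions, deletions, and substitutions that turn $A$ into $B$. Let $\mathrm{indel}(A,B)$ be the same quantity with substitutions forbidden. When both strings are *non-repetitive*, meaning that neither contains a symbol twice, both quantities go by the name *Ulam distance*. This distance is used to compare rankings. It is also a standard test case for general edit distance, since the difficulty of aligning the strings remains.

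Andoni and Nguyen [AN10] gave a constant approximation to $R=\mathrm{ed}(A,B)$, for non-repetitive strings of length $d$, in time $\tilde O(d/R+\sqrt d)$. They also proved that every constant approximation requires $\Omega(d/R+\sqrt d)$ time. Naumovitz, Saks, and Seshadhri [NSS17] later obtained a $(1+\epsilon)$-approximation to $\mathrm{indel}(A,B)$ in time $\tilde O_\epsilon(d/R+\sqrt d)$. For $\mathrm{ed}(A,B)$ this gives only a factor $2+\epsilon$, because the ratio of the two distances ranges over $[1,2]$.

Two gaps thus remain: the factor 2 in the approximation of $\mathrm{ed}$, and the polylogarithmic factors in the running time for either distance. We close both.

**Theorem 1.1. (Main)** *There is a randomized algorithm that takes $\epsilon\in(0,1/2]$ and non-repetitive strings $A,B$ of length at most $d$, and outputs $\widehat R$ such that $|\widehat R-R|\le\epsilon R$ with probability at least $2/3$. Here $R$ is either $\mathrm{ed}(A,B)$ or $\mathrm{indel}(A,B)$, as requested. The expected running time is $2^{O(\log^3(1/\epsilon))}\cdot(d/(R+1)+\sqrt d)$.*

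Together with the lower bound of [AN10], this shows that the complexity of the problem is $\Theta(d/R+\sqrt d)$ for every fixed $\epsilon$. To our knowledge, the bound $O(d/R+\sqrt d)$ was not known for any constant approximation factor. We do not claim that the dependence on $\epsilon$ is optimal. For comparison, [NSS17] builds on the longest increasing subsequence estimator of Saks and Seshadhri [SS10], which takes $(1/\epsilon)^{O(1/\epsilon)}\log^{O(1)}d$ time for additive error $\epsilon d$.

Theorem 1.1 follows from an estimator that works at a prescribed resolution $T$.

**Theorem 1.2. (Estimation at resolution $T$)** *Let $A,B,R,\epsilon$ be as above, let $n=|A|+|B|$, and let $T\in[1,n]$ be an integer. There is a randomized algorithm that outputs $X\ge0$ with*
$$\mathbb E|X-R|\le\epsilon\big(R+\sqrt{RT}\big)\qquad\text{and}\qquad \mathbb EX\le2R,$$
*in expected time $2^{O(\log^3(1/\epsilon))}\cdot(n/T+\sqrt{nR/T})$.*

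We note that approximation schemes for the edit distance of general strings were obtained recently, first in slightly subquadratic time [MR26] and then in almost-linear time [Ope26]. These running times are not sublinear, and we do not use these results. Quantum algorithms for Ulam distance appear in [LS22, ACG26].

### 1.1 Overview of techniques

We keep the outline of [AN10]. Birthday-paradox collisions are used to decompose the input into short pairs of substrings, and the sum of their distances (a *sum-product* of Ulam distances) is estimated by sampling. We view a pair of substrings as a box in the alignment graph. The algorithm has three ingredients.

**Additive estimation.** We estimate the distance in a box of size $w$ up to $\pm\epsilon w$ in time $O_\epsilon(\sqrt w)$. Following [SS10], we measure the error against the number of matching pairs in the box, and we reduce it by dynamic programming over a grid of smaller boxes.

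The new step is the choice of a chain of small boxes. We minimize the estimated cost minus a reward for each matching pair that the chain contains. Where this chain is disjoint from an optimal one, the two chains split the matching pairs between them, and the reward halves the error. Where the chains are close, our chain gives a nearly lossless decomposition, of which we only need to sample a few pieces. The error therefore falls by a constant factor per round. The argument only exchanges pieces of paths, so substitutions cause no difficulty.

**Cutting a box.** Given a box at unknown distance $f$, we either find a nearly lossless cut or estimate $f$, in time $O_\epsilon(1+\sqrt f)$. As in [AN10], we look for collisions in wider and wider bands around the diagonal. A union bound over the bands would cost a logarithmic factor. We avoid it by re-estimating the narrow, cheap bands with growing precision, in the spirit of multilevel Monte Carlo [Gil08]. The variances over all stages then have a bounded sum.

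**Sampling.** To estimate a sum of distances, we repeatedly cut a box and descend into a random part, as in the splitter protocol of [SS10]. A full descent has logarithmic length, which is too slow. We therefore enter a box only after seeing a mismatch in it, and compensate by the waiting time until the next mismatch. This is the classical inverse sampling estimator of a reciprocal probability [Hal45]. It preserves the mean, and it stops the descent in boxes of distance zero.

## 2 Preliminaries and Notation

We use a unit-cost RAM with $O(\log(d/\epsilon))$-bit words, in which a symbol fits in a word and a uniform integer from a given range can be drawn in unit time. Collisions between two lists are found by hashing, in expected linear time. Logarithms are in base 2. We write $\Lambda(\epsilon)$ for a quantity bounded by $2^{C\log^3(1/\epsilon)}$, where the absolute constant $C$ may change between occurrences.

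The *alignment graph* has vertices $(x,y)$ with $0\le x\le|A|$ and $0\le y\le|B|$. Horizontal and vertical edges cost 1. The diagonal edge from $(x-1,y-1)$ to $(x,y)$ costs 0 if $A[x]=B[y]$, in which case we call both the edge and its endpoint $(x,y)$ a *match*. Otherwise it costs $\sigma$, where $\sigma=1$ for $\mathrm{ed}$ and $\sigma=2$ for $\mathrm{indel}$. Distinct matches differ in both coordinates.

For vertices $p\le q$ (coordinatewise), the *box* $v=[p,q]$ is the closed rectangle that they span. Its *size* is $|v|=\|q-p\|_1$. Let $D(v)$ be the cost of a cheapest path from $p$ to $q$, and let $W(v)$ be the number of match edges inside $v$. The box of the whole input has size $n$ and distance $R$. When working inside a box we translate $p$ to the origin. The *level* of $(x,y)$ is then $x+y$, and its *shift* is $y-x$.

**Fact 2.1.** *Let $v=[p,q]$ have side lengths $n_1,n_2$.*

* *(a) $D(v)\le|v|$ and $W(v)\le\min(n_1,n_2)\le|v|/2$.*
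* *(b) $D(v)\le D([p,z])+D([z,q])$ for every $z\in v$, with equality if $z$ is on an optimal path.*
* *(c) $|D([p,q])-D([p',q'])|\le\|p-p'\|_1+\|q-q'\|_1$.*
* *(d) Let $D_0(v)=\sigma\min(n_1,n_2)+|n_1-n_2|$. If an optimal path uses $m$ matches, then $D(v)\le D_0(v)\le D(v)+2m$.*

Part (c) is the triangle inequality for edit distance. For (d), note that $D_0(v)$ is the optimal cost when all diagonal edges cost $\sigma$.

We use Hoeffding's inequality: the average of $m$ i.i.d. variables in $[0,L]$ exceeds its mean by $\eta L$ with probability at most $e^{-2m\eta^2}$, and likewise for the lower tail. In particular, if an estimate lies in a given interval with probability $3/4$, then the median of $m$ copies does so with probability $1-2^{-\Omega(m)}$.

We also need two sampling primitives. The first is the collision search of [AN10], with its second moment made explicit.

**Lemma 2.1. (Probe)** *Let $v$ have size $w\ge1$, let $r\geq 1$ be a power of 4, and let $w_r=r\lceil w/r\rceil$. In expected time $O(\sqrt r)$, the procedure $\mathrm{Probe}(v,r)$ returns a random set $Y$ of matches of $v$ with shifts in $[-r,r]$. For every fixed set $S$ of such matches, $Z=|Y\cap S|$ satisfies $\mathbb EZ=|S|/w_r$ and $\mathbb EZ^2\le2\,\mathbb EZ$. Hence $w_rZ$ is an unbiased estimate of $|S|$ with variance at most $2w_r|S|$, and $\Pr[Z>0]\ge|S|/(2w_r)$.*

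*Proof.* Choose $j$ uniformly from $\{0,\dots,\lceil w/r\rceil-1\}$. Divide the positions $(jr,(j+1)r]$ of $A$ and $((j-1)r,(j+2)r]$ of $B$ into consecutive groups of $\sqrt r$. Pick one position from each group, independently and uniformly, and read those that lie in the box. Return the matches found whose shifts are in $[-r,r]$.

Given $j$, some $m\le r$ matches of $S$ have $x\in(jr,(j+1)r]$. Each is found with probability $1/r$, and any two are both found with probability $0$ or $1/r^2$. Thus $\mathbb E[Z\mid j]=m/r$ and $\mathbb E[Z^2\mid j]\le m/r+m^2/r^2\le2m/r$. Now average over $j$, and use $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

The second primitive, $\mathrm{Differ}(v,\kappa)$, returns TRUE if the sides of $v$ are unequal. Otherwise it compares the two substrings at $\kappa$ independent uniform positions, and returns TRUE if it sees a mismatch.

**Lemma 2.2. (Differ)** *Let $\pi$ be the probability that $\mathrm{Differ}(v,\kappa)$ returns TRUE. If $D(v)=0$ then $\pi=0$. Otherwise $\pi>0$ and $(1-\pi)/\pi\le|v|/(\kappa D(v))$.*

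*Proof.* It suffices to consider equal sides with a fraction $h\in(0,1)$ of mismatches. The diagonal path gives $D(v)\le h|v|$, and $\pi/(1-\pi)=(1-h)^{-\kappa}-1\ge\kappa h$. ∎

## 3 Distance Estimation for Ulam Distance

In this section we prove the two theorems from three lemmas. The first describes the basic subroutine, and is proved in Section 4.1.

**Lemma 3.1. (Cut)** *Given $v=[p,q]$ and $\mu\in(0,1/2]$, the procedure $\mathrm{Cut}(v,\mu)$ returns either an integer $e\in[0,|v|]$, or two children $v_0=[p,z]$ and $v_1=[z,q]$ with sizes in $[|v|/4,3|v|/4]$. Define the value $V$ of the outcome as $e$ or $D(v_0)+D(v_1)$, respectively. Then $\mathbb E|V-D(v)|\le\mu D(v)$, and the expected running time is $\Lambda(\mu)(1+\sqrt{D(v)})$.*

Fix $T$ and $\epsilon$, and put $\delta=1/\lceil12/\epsilon\rceil$. The *class* of a box $v$ is the integer $j$ with $T(4/3)^{j-1}<|v|\le T(4/3)^j$. A child of a box of class $j$ has class between $j-5$ and $j-1$. For $j\in\mathbb Z$, set
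$$\kappa_j=(1+|j|)^2,\qquad \mu_j=\delta/\kappa_j,\qquad P_j=\prod_{i\le j}(1+\mu_i).$$
Since $\sum_j1/\kappa_j<3$ and $\delta\le1/24$, we have $P_j\le1+4\delta\le2$. Moreover $\log^3(1/\mu_j)\le4\log^3(1/\delta)+32\log^3(1+|j|)$, and therefore
$$\sum_{j\in\mathbb Z}\Lambda(\mu_j)\,(3/4)^{|j|/2}=\Lambda(\epsilon).\tag{3.1}$$

> **Procedure Estimate$(T,\epsilon)$**
> 1. Start with the box of the whole input, and set $e_0\leftarrow0$.
> 2. For $j$ from the class of this box down to 1, apply $\mathrm{Cut}(v,\mu_j)$ to every current box $v$ of class $j$. If children are returned, replace $v$ by them. If a number is returned, add it to $e_0$ and discard $v$.
> 3. Call the remaining boxes *blocks*. For each block $v$, let $\bar Z_v$ be the average of $\delta^{-2}$ independent runs of $\mathrm{Sample}(v)$.
> 4. Return $X=e_0+\sum_v|v|\bar Z_v$.

*Figure 1: The estimator at resolution $T$.*

Every block has size in $(T/4,T]$, so there are at most $4n/T$ blocks. The next two lemmas are proved in Sections 3.1 and 4.

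**Lemma 3.2. (Decomposition)** *Step 2 takes expected time $\Lambda(\epsilon)(n/T+\sqrt{nR/T})$. At its end, $V_0=e_0+\sum_{\text{blocks }v}D(v)$ satisfies $\mathbb E|V_0-R|\le4\delta R$.*

**Lemma 3.3. (Sample)** *Let $v$ be a block and $\rho=D(v)/|v|$. In expected time $\Lambda(\epsilon)(1+\sqrt{D(v)})$, $\mathrm{Sample}(v)$ returns $Z\ge0$ with $|\mathbb EZ-\rho|\le4\delta\rho$ and $\mathbb EZ^2\le34\rho$.*

*Proof of Theorem 1.2.* Condition on step 2. By Lemma 3.3, the mean of $X$ is within $4\delta V_0$ of $V_0$, and its variance is at most $34\delta^2\sum_v|v|D(v)\le34\delta^2TV_0$. Since $\mathbb EV_0\le(1+4\delta)R\le2R$, we obtain
$$\mathbb E|X-R|\le4\delta R+8\delta R+\delta\sqrt{68\,TR}\le\epsilon(R+\sqrt{RT}).$$
Also $\mathbb EX\le(1+4\delta)^2R\le2R$. By Cauchy-Schwarz, step 3 takes conditional expected time $\Lambda(\epsilon)(n/T+\sqrt{nV_0/T})$. Jensen's inequality and Lemma 3.2 give the claimed running time. ∎

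*Proof of Theorem 1.1.* Assume $n\ge1$. Let $T$ run through the powers of two from $2^{\lfloor\log n\rfloor}$ down to 1, calling $\mathrm{Estimate}(T,1/100)$ for each. Stop when the result is at least $T$, or when $T=1$. Output the result of a fresh call $\mathrm{Estimate}(T,\epsilon/36)$ with this last $T$.

If $R=0$, every estimate is 0 and the expected time is $\Lambda(\epsilon)\,n$. Suppose $R\ge1$. By Markov's inequality, we stop at some $T>64R$ with probability at most $\sum_{T>64R}2R/T\le1/16$. Otherwise the final call has expected error at most $9R\cdot\epsilon/36$, so its error exceeds $\epsilon R$ with probability at most $1/4$. The total failure probability is below $1/3$.

For the running time, let $c(T)=n/T+\sqrt{nR/T}$. The sum of $c(T)$ over the guesses $T>R/4$ is geometric, and is $O(n/R+\sqrt n)$. A guess $T\le R/2$ fails to stop only if its error exceeds $R/2$, which has probability at most $1/25$. Hence the $m$th guess with $T\le R/4$ is reached with probability at most $25^{-m}$, and it has $c(T)=O(2^m(n/R+\sqrt n))$. So the expected sum of $c(T)$ over the guesses reached is $O(n/R+\sqrt n)$. The final call costs at most $\Lambda(\epsilon)$ times this sum. ∎

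### 3.1 Decomposition into a Sum-product of Ulam Distances

*Proof of Lemma 3.2.* Let $V_j$ be $e_0$ plus the total distance of the current boxes, just before class $j$ is processed. By Lemma 3.1, $\mathbb E\big[|V_{j-1}-V_j|\mid\text{past}\big]\le\mu_jV_j$. It follows that $\mathbb EV_j\le R\prod_{i>j}(1+\mu_i)\le2R$. Telescoping gives
$$\mathbb E|V_0-R|\le R\Big(\prod_{i\ge1}(1+\mu_i)-1\Big)\le4\delta R.$$

The sizes of the current boxes sum to at most $n$, so at most $b_j=(n/T)(3/4)^{j-1}$ of them have class $j$. By Cauchy-Schwarz and Jensen, cutting them takes expected time $\Lambda(\mu_j)(b_j+\sqrt{2Rb_j})$. Summing over $j\ge1$ with (3.1) completes the proof. ∎

## 4 Estimator for Sum-product of Ulam Distances

We now describe the procedure Sample, shown in Figure 2. Steps 1 and 2 arrange that step 3 makes exactly one run in expectation when $D(v)>0$, and no run when $D(v)=0$.

> **Procedure Sample$(v)$**, for $v$ of class $j\le0$
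> 1. Call $\mathrm{Differ}(v,\kappa_j)$. If it returns FALSE, return 0.
> 2. Repeat this call until it returns TRUE again. Let $G\ge1$ be the number of these further calls.
> 3. Return the sum of $G$ independent runs of $\mathrm{Descend}(v)$.
>
> **Procedure Descend$(v)$**
> 1. Call $\mathrm{Cut}(v,\mu_j)$.
> 2. If it returns a number $e$, return 1 with probability $e/|v|$ and 0 otherwise.
> 3. If it returns children, choose $v_i$ with probability $|v_i|/|v|$ and return $\mathrm{Sample}(v_i)$.

*Figure 2: A nearly unbiased estimator of $D(v)/|v|$.*

*Proof of Lemma 3.3.* Let $v$ be any box of class $j\le0$, and write $\rho=D(v)/|v|$. We prove by induction on $|v|$ that
$$|\mathbb EZ-\rho|\le(P_j-1)\rho,\qquad \mathbb EZ^2\le P_jC_j\rho,\qquad\text{where } C_j=1+8\sum_{i\le j}1/\kappa_i\le17.$$
If $\rho=0$, then $Z=0$ and the time is $O(\kappa_j)$. So assume $\rho>0$.

Let $H$ be the number of runs of Descend in step 3, with $H=0$ if that step is not reached. Let $\pi$ be as in Lemma 2.2. Since $G$ is geometric,
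$$\mathbb EH=\pi\cdot\frac1\pi=1,\qquad \mathbb E[H(H-1)]=\frac{2(1-\pi)}{\pi}\le\frac{2}{\kappa_j\rho}.$$

Let $Z'$ be the result of one run of Descend, and let $V$ be the value of its cut. Condition on the outcome of the cut. By induction, the mean of $Z'$ is within $(P_{j-1}-1)V/|v|$ of $V/|v|$, and its second moment is at most $P_{j-1}C_{j-1}V/|v|$. Both statements also hold when the cut returns a number. As $\mathbb EZ=\mathbb EZ'$, Lemma 3.1 gives
$$|\mathbb EZ-\rho|\le\big((P_{j-1}-1)(1+\mu_j)+\mu_j\big)\rho=(P_j-1)\rho.$$
In particular $\mathbb EZ'\le2\rho$, and so
$$\mathbb EZ^2=\mathbb EZ'^2+\mathbb E[H(H-1)](\mathbb EZ')^2\le P_jC_{j-1}\rho+8\rho/\kappa_j\le P_jC_j\rho.$$

We turn to the running time, still for $\rho>0$. In expectation there are two calls to Differ and one call to Cut. A child of distance zero costs $O(\kappa_j)$, which we charge to $v$. Since $D(v)\ge1$, all this work is at most
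$$Q_j\sqrt{D(v)}\le Q_j(4/3)^{j/2}\sqrt{\rho T},\qquad\text{where } Q_j=\Lambda(\mu_j).$$
Let $\rho'$ be the ratio of distance to size for the child chosen by Descend, with $\rho'=0$ if there is no child. Then $\mathbb E\sqrt{\rho'}\le\sqrt{(1+\mu_j)\rho}$. By induction, the total expected time is at most
$$P_j\sqrt{\rho T}\sum_{i\le j}Q_i(4/3)^{i/2}.$$
By (3.1) the sum is $\Lambda(\epsilon)$. Finally, a block has $|v|>T/4$, so $\rho T\le4D(v)$ and $\kappa_j=O(1)$. ∎

### 4.1 Cutting a box

We use the following additive estimator, which is constructed in Section 5.

**Lemma 4.1. (Additive)** *For $|v|\ge1$ and $\xi\in(0,1/2]$, the procedure $\mathrm{Additive}(v,\xi)$ returns an integer $e\in[0,|v|]$ with $\mathbb E|e-D(v)|\le\xi|v|$, in expected time $\Lambda(\xi)\sqrt{|v|}$. If $D(v)=0$, it always returns 0.*

Put
$$w=|v|,\qquad \theta=1/\lceil700/\mu\rceil,\qquad \gamma=\theta w,\qquad N=4\theta^{-3}.$$
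*Ring* 0 consists of the matches of $v$ with absolute shift at most 1. Ring $i\ge1$ consists of those with absolute shift in $(4^{i-1},4^i]$. Let $m_i$ be the size of ring $i$, and let $M_k=\sum_{i\le k}m_i$. A match is *central* if its level is in $[w/4,3w/4]$.

> **Procedure Cut$(v,\mu)$**
> 1. If $\gamma<1$, compute $D(v)$ by dynamic programming and return it.
> 2. For each stage $k=0,1,\dots$ with $4^k\le\gamma$, using fresh randomness:
>    * (a) For each $i\le k$, estimate $m_i$ by averaging $N(k-i+1)^2$ estimates from $\mathrm{Probe}(v,4^i)$. Let $\widehat M_k$ be the sum of these averages.
>    * (b) If $\widehat M_k\ge w/2-2\gamma$, call $\mathrm{Probe}(v,4^k)$ up to 100 times. As soon as a call finds a central match $z$, return $[p,z]$ and $[z,q]$.
> 3. Return $\mathrm{Additive}(v,\theta^2)$.

*Figure 3: Cutting a box, or estimating its distance.*

*Proof of Lemma 3.1.* Step 1 is exact and takes $O(\theta^{-2})$ time, so assume $\gamma\ge1$. Let $f=D(v)$, and fix an optimal path $\Gamma$ in $v$. All its shifts lie in $[-f,f]$. Every edge raises the level by at most 2, and every edge other than a match costs at least 1. Hence $\Gamma$ uses at least $w/2-f$ matches, and at most $f$ matches of $v$ are not used by $\Gamma$.

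Call stage $k$ *inaccurate* if $|\widehat M_k-M_k|>\gamma$. We may regard the estimates of all stages as drawn in advance. By Lemma 2.1, a single estimate of $m_i$ has variance at most $4wm_i$. Therefore
$$\sum_k\mathrm{Var}\,\widehat M_k\le\frac{4w}{N}\sum_i m_i\sum_{k\ge i}\frac1{(k-i+1)^2}\le\frac{4w^2}{N}.$$
By Chebyshev's inequality, the probability that any stage is inaccurate is at most $4w^2/(N\gamma^2)=\theta$.

Call stage $k$ *full* if $M_k\ge w/2-3\gamma$. This is a property of the input alone. The *loss* of a cut is $D(v_0)+D(v_1)-f\ge0$.

**Claim 4.1.** *A cut made in a full stage has loss at most $20\gamma$. A cut made in any other stage has loss at most $4f$.*

*Proof.* Suppose a path through $v$ has cost $F$ and all its shifts are in $[-r',r']$. Let the cut point $z$ have absolute shift at most $r=4^k$. The path has a vertex whose level is within 1 of that of $z$. The $\ell_1$ distance between two vertices is the larger of their level difference and their shift difference, so this vertex is within $r+r'$ of $z$. By Fact 2.1(c), the loss is at most $F-f+2(r+r')$.

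If the stage is not full then $r<f$, since otherwise $M_k\ge w/2-f\ge w/2-\gamma$. Taking the path $\Gamma$ gives the bound $4f$.

If the stage is full, both sides of $v$ are at least $w/2-3\gamma$, so the last corner has absolute shift at most $6\gamma$. Keep the matches of $\Gamma$ that have absolute shift at most $r$. At most $w/2-M_k\le3\gamma$ matches are dropped. Join the kept matches and the corners by paths that first take diagonal edges and then take only horizontal or only vertical edges. The shift is monotone along each of these paths, so we may take $r'=6\gamma$. By Fact 2.1(d), $F\le f+6\gamma$. The loss is thus at most $6\gamma+14\gamma$. ∎

**Claim 4.2.** *In a full stage, each probe of step 2(b) finds a central match with probability at least $1/32$. Conditioned on cutting in such a stage, the loss is nonzero with probability at most $32f/w$.*

*Proof.* Consider the $M_k$ matches in rings $0,\dots,k$. Those below level $w/4$ have $x<w/8+\gamma/2$. Those above level $3w/4$ have $3w/8-\gamma/2<x\le w/2+3\gamma$. Their $x$-coordinates are distinct, so at least $w/4-8\gamma\ge w/8$ of the $M_k$ matches are central. Lemma 2.1 gives the first statement.

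A probe finds a match not used by $\Gamma$ with probability at most $f/w$. The probe that produces the cut is distributed as a probe conditioned on finding a central match. A cut on $\Gamma$ has no loss, and the second statement follows. ∎

Every stage with $4^k\ge f$ has $M_k\ge w/2-\gamma$. It is therefore full, and it passes the test in step 2(b) unless it is inaccurate. Such a stage fails to cut with probability at most $\theta+(31/32)^{100}<1/4$, independently of the other stages.

Let $f'=\max(f,1)$, and regard step 3 as the first stage with $4^k>\gamma$. Then stage $k$ is reached with probability at most $\min(1,4f'/4^k)$. In particular, step 3 is reached with probability at most $\min(1,4f'/\gamma)$.

We can now bound the expected error. A cut in a stage that is not full requires that stage to be inaccurate, so such cuts contribute at most $4\theta f$. Cuts in full stages contribute at most $(32f/w)\cdot20\gamma=640\theta f$. Step 3 contributes nothing if $f=0$, and at most $(4f/\gamma)\cdot\theta^2w=4\theta f$ otherwise. The total is $648\theta f\le\mu f$.

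Stage $k$ takes expected time $O(N\sum_{i\le k}(k-i+1)^22^i)=O(N2^k)$. So step 2 takes expected time
$$O\Big(N\sum_k2^k\min(1,4f'/4^k)\Big)=O(N\sqrt{f'}).$$
Step 3 is reached with probability at most $2\sqrt{f'/\gamma}$, and then takes expected time $\Lambda(\theta^2)\sqrt w$. Its contribution is $\Lambda(\mu)\sqrt{f'}$. ∎

## 5 Additive Estimator: Proof of Lemma 4.1

Let $\tau_t=2(3/4)^t$. We construct a recursive procedure with the following guarantee.

**Lemma 5.1. (Refine)** *For a box $v$ of size $w\ge1$ and integers $t\ge0$, $a\ge1$, the procedure $\mathrm{Refine}(v,t,a)$ returns an integer $e$ such that, with probability at least $3/4$,*
$$D(v)\le e\le D(v)+\tau_tW(v)+2^{-a}w.$$
*There is an absolute constant $C_0$ such that, for $a\ge C_0(t+1)$, the expected running time is $2^{O((t+1)a^2)}\sqrt w$.*

*Proof of Lemma 4.1, assuming Lemma 5.1.* Choose $t,a=O(\log(1/\xi))$ with $\tau_t\le\xi/2$, $2^{-a}\le\xi/4$, and $a\ge C_0(t+1)$. If $\mathrm{Differ}(v,\lceil4/\xi\rceil)$ returns FALSE, return 0. By Lemma 2.2, this contributes at most $\xi w/4$ to the expected error.

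Otherwise return the median of $O(\log(1/\xi))$ runs of $\mathrm{Refine}(v,t,a)$, truncated to $[0,w]$. The error is at most $\xi w/2$, except with probability $\xi/4$. The total expected error is thus at most $\xi w$, and the expected time is $\Lambda(\xi)\sqrt w$. ∎

We now set up Refine. Its parameters are
$$a'=a+5,\qquad K=2^{a'},\qquad\eta=1/K,\qquad s=2a',\qquad\beta=\tau_{t-1}/2,$$
$$g=\lfloor w/K^{4s}\rfloor,\qquad\ell=Kg,\qquad L_k=K^{2k+2}\ell\quad(0\le k\le s).$$
The main case is $t\ge1$ and $g\ge1$. Then $\beta\le1$, $\tau_t=\frac32\beta$, and $L_s\le K^{3-2s}w\le\eta w/2$.

Shorten each side of $v$ to the nearest multiple of $L_s$ below it. The resulting box $v'$ satisfies $|D(v')-D(v)|\le\eta w$ and $W(v')\le W(v)$. Let $b=|v'|/\ell$. For $1\le i\le b$, *strip* $i$ consists of the levels from $(i-1)\ell$ to $i\ell$.

A *cell* of strip $i$ is a box inside $v'$ whose two defining corners are at levels $(i-1)\ell$ and $i\ell$ and have coordinates divisible by $g$. There are at most $(w/g+1)^4=2^{O(a^2)}$ cells. A *chain* is a sequence of cells $c_i=[z_{i-1},z_i]$, one from each strip, leading from the first corner of $v'$ to the last.

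> **Procedure Refine$(v,t,a)$**
> 1. If $t=0$, return $D_0(v)$. If $g=0$, compute $D(v)$ by dynamic programming and return it.
> 2. For every cell $c$, let $e(c)$ be the median of $O(a^2)$ runs of $\mathrm{Refine}(c,t-1,a')$, truncated to $[0,\ell]$. Also compute an estimate $\widehat W(c)\in[0,\ell/2]$ of $W(c)$.
> 3. By dynamic programming, find a chain $c_1,\dots,c_b$ minimizing $\sum_i\big(e(c_i)-\beta\widehat W(c_i)\big)$.
> 4. For $k=0,\dots,s$:
>    * (a) Divide the strips into consecutive *groups* of $K^{2k+2}$. For a group $J$, let $u_J$ be the box of size $L_k$ spanned by the cells $c_i$, $i\in J$.
>    * (b) Sample $K^3$ groups, uniformly and independently. For each, let $y_J$ be the smaller of $\sum_{i\in J}e(c_i)$ and the median of $O(a^2)$ runs of $\mathrm{Refine}(u_J,t,a')$.
>    * (c) Let $Y_k$ be the number of groups times the average of the sampled values $y_J$.
> 5. Return $\lceil\min_kY_k+2\eta w\rceil$.

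*Figure 4: The additive estimator.*

To compute $\widehat W(c)$, use Lemma 2.1 with the least power of four $r\ge\ell$. One estimate has variance at most $4\ell^2$. Take the median of $O(a^2)$ averages of $16K^2$ estimates each, and truncate it to $[0,\ell/2]$.

The goal of step 2 is that every cell satisfy
$$D(c)\le e(c)\le D(c)+2\beta W(c)+\eta\ell,\qquad|\widehat W(c)-W(c)|\le\eta\ell.\tag{5.1}$$
For a group $J$ at scale $k$, define
$$\bar y_J=\min\Big\{\sum_{i\in J}e(c_i),\ \ D(u_J)+\tau_tW(u_J)+\eta L_k\Big\}\in[0,L_k].$$
This is the upper bound on $y_J$ that holds when the recursive calls succeed. The core of the analysis is the following deterministic statement.

**Lemma 5.2.** *If (5.1) holds for all cells, then for some $k\in\{0,\dots,s\}$ the groups at scale $k$ satisfy*
$$\sum_J\bar y_J\le D(v')+\tau_tW(v')+22\eta w.$$

*Proof.* Write $c_i=[z_{i-1},z_i]$ for the chain found in step 3. Let $W_i$ be the number of matches of $v'$ with level in $((i-1)\ell,i\ell]$, so that $\sum_iW_i=W(v')$.

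**A reference chain.** Take an optimal path in $v'$. Whenever a diagonal edge jumps over a level $i\ell$, replace it by a horizontal and a vertical edge, at extra cost at most 2. At each level $i\ell$, round the vertex of the path by rounding $x$ down and $y$ up to multiples of $g$. This preserves the level, preserves the order of the vertices, and stays inside $v'$. Each vertex moves by at most $2g$. We obtain a chain $c_i^*=[z^*_{i-1},z^*_i]$ which, by Fact 2.1(c), satisfies
$$\sum_iD(c_i^*)\le D(v')+(4g+2)b\le D(v')+6\eta w.\tag{5.2}$$

**Excursions.** Call strip $i$ *shared* if the closed rectangles $c_i$ and $c_i^*$ intersect. In that case there is a vertex $\zeta_i$ with
$$z_{i-1},\,z_{i-1}^*\ \le\ \zeta_i\ \le\ z_i,\,z_i^*.$$
So both $[z_{i-1},z_i^*]$ and $[z_{i-1}^*,z_i]$ are cells, and we can switch between the two chains in this strip. Strips 1 and $b$ are shared.

An *excursion* is a maximal interval $I$ of strips that are not shared. For $i\in I$ the two cells are disjoint, and so
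$$W(c_i)+W(c_i^*)\le W_i.\tag{5.3}$$

Form a new chain by switching to the reference chain in the strip just before $I$, and back in the strip just after $I$. Each term of the objective in step 3 lies in $[-\ell/2,\ell]$. Since our chain is a minimizer,
$$\sum_{i\in I}\big(e(c_i)-\beta\widehat W(c_i)\big)\le\sum_{i\in I}\big(e(c_i^*)-\beta\widehat W(c_i^*)\big)+3\ell.$$
If $|I|\ge K$, then $3\ell\le3\eta\ell|I|$. For such an excursion, (5.1) and (5.3) give
$$\begin{aligned}\sum_{i\in I}e(c_i)&\le\sum_{i\in I}\big(D(c_i^*)+\beta W(c_i^*)+\beta W(c_i)+6\eta\ell\big)\\&\le\sum_{i\in I}\big(D(c_i^*)+\beta W_i+6\eta\ell\big).\end{aligned}\tag{5.4}$$
Thus the error per match is $\beta$ on long excursions, compared with $2\beta$ in (5.1).

**A hybrid chain.** Let $\mathcal E_k$ be the union of the excursions with at least $K^{2k+1}$ strips, and let $U_k=\sum_{i\in\mathcal E_k}W_i$. Fix $k\in\{0,\dots,s\}$. A *border* strip is a strip outside $\mathcal E_k$ that is adjacent to $\mathcal E_k$. Border strips are shared, and there are at most $2\eta b$ of them.

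Define $\tilde z_i=z_i$ if strip $i$ or strip $i+1$ is in $\mathcal E_k$, and $\tilde z_i=z_i^*$ otherwise. These vertices form a chain, because every switch occurs in a border strip. Its $i$th cell has distance at most
$$x_i=\begin{cases}e(c_i)&\text{if } i\in\mathcal E_k,\\ \ell&\text{if $i$ is a border strip},\\ D(c_i^*)&\text{otherwise.}\end{cases}$$
By (5.2) and (5.4),
$$\sum_ix_i\le D(v')+\beta U_k+14\eta w.\tag{5.5}$$

The hybrid chain stays close to our chain. Indeed, if $\tilde z_i\ne z_i$, then $i\geq 1$ and strip $i$ is not in $\mathcal E_k$. So there is a shared strip $i'\le i$ with $i-i'<K^{2k+1}$. Both $z_i$ and $z_i^*$ dominate $\zeta_{i'}$, and their level exceeds that of $\zeta_{i'}$ by at most $K^{2k+1}\ell=\eta L_k$. Hence $\|\tilde z_i-z_i\|_1\le2\eta L_k$ for all $i$. By Fact 2.1(b) and (c), every group $J$ at scale $k$ satisfies
$$D(u_J)\le\sum_{i\in J}x_i+4\eta L_k.\tag{5.6}$$

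**Summing over the groups.** There are three kinds of groups.

1. $J$ is contained in $\mathcal E_{k+1}$. Since $\mathcal E_{k+1}\subseteq\mathcal E_k$, we have $\bar y_J\le\sum_{i\in J}e(c_i)=\sum_{i\in J}x_i$.
2. $J$ is disjoint from $\mathcal E_{k+1}$. By (5.6), $\bar y_J\le\sum_{i\in J}(x_i+\tau_tW_i)+5\eta L_k$.
3. $J$ is of neither kind. Then it contains the first or last strip of an excursion of $\mathcal E_{k+1}$. Each such excursion spans at least $KL_k$ levels, so there are at most $2\eta w/L_k$ groups of this kind. Each has $\bar y_J\le L_k$.

Adding these bounds, and using (5.5) and $\tau_t=\frac32\beta$, we get
$$\begin{aligned}\sum_J\bar y_J&\le\sum_ix_i+\tau_t\big(W(v')-U_{k+1}\big)+7\eta w\\&\le D(v')+\tau_tW(v')+\beta\big(U_k-\tfrac32U_{k+1}\big)+21\eta w.\end{aligned}$$

If $U_k\le\frac32U_{k+1}$ for some $k<s$, this $k$ proves the lemma. Otherwise $U_s\le(2/3)^sU_0\le\eta w$, and $k=s$ proves it. ∎

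*Proof of Lemma 5.1.* All recursive calls are on smaller boxes, so we argue by induction on $w$.

**Correctness.** Step 1 is correct by Fact 2.1(d), since $\tau_0=2$. In the main case, choose the constants in the numbers of repetitions large enough. By induction and a union bound, with probability at least $7/8$ all cells satisfy (5.1) and all medians in step 4 meet their guarantees. On this event, every sampled group satisfies $D(u_J)\le y_J\le\bar y_J$.

Given steps 2 and 3, the quantities $D(u_J)$ and $\bar y_J$ are fixed numbers in $[0,L_k]$. Apply Hoeffding's inequality to their sample averages at every scale. Except with additional probability $2(s+1)e^{-2K}<1/8$, all $k$ satisfy
$$\sum_JD(u_J)-\eta w\le Y_k\le\sum_J\bar y_J+\eta w.$$
The left side is at least $D(v')-\eta w\ge D(v)-2\eta w$, so the output is at least $D(v)$. By Lemma 5.2, the output is at most $D(v)+\tau_tW(v)+27\eta w$. This suffices, as $32\eta=2^{-a}$.

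**Running time.** For $t=0$ the time is constant. For $t\ge1$, there is an absolute constant $C$ such that the work consists of:

* at most $2^{Ca^2}\sqrt w$ expected non-recursive work, including the case $g=0$;
* at most $2^{Ca^2}$ calls with parameters $(t-1,a+5)$, on boxes of size less than $w$;
* $2^{O(a)}$ calls with parameters $(t,a+5)$, on boxes of size at most $K^{3-2s}w$.

Since $K^s=2^{2a'^2}$, the square roots of the sizes in the last item sum to at most $2^{-a^2}\sqrt w$, once $a$ exceeds an absolute constant.

Let $C_1=C+1$. We show that the expected time is at most $F\sqrt w$, where $F=2^{C_1(t+1)a^2}$. Choose $C_0$ so large that $a\ge C_0(t+1)$ makes the preceding estimate valid and also gives
$$C_1(t+1)\big((a+5)^2-a^2\big)\le a^2/2.$$
The condition $a\ge C_0(t+1)$ is inherited by all recursive calls. By induction, the expected time divided by $\sqrt w$ is at most
$$2^{Ca^2}\big(1+2^{C_1ta^2+a^2/2}\big)+2^{-a^2}\cdot2^{a^2/2}F\ \le\ 3\cdot2^{-a^2/2}F\ \le\ F.$$
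This proves Lemma 5.1, and with it Lemma 4.1 and Theorems 1.1 and 1.2. ∎
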